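\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\oR}{\overline{R}}
\newcommand{\Tobl}{T_{\mathrm{obl}}}
\newcommand{\Tada}{T_{\mathrm{ada}}}
\newcommand{\alg}{\texttt{StopLoss}}
\newcommand{\EXPp}{\texttt{Exp3.P}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Between the two worlds:\\ bandits with a few adversarial intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bubeck and Slivkins proposed extending their best-of-both-worlds guarantee to rewards that are stochastic outside a few short time intervals. We determine how far such an extension can go, up to logarithmic factors. Consider $K$ arms, gap $\Delta$, and $S$ adversarial intervals of total length $L$. On top of $K/\Delta+\sqrt{KL}$, an oblivious adversary can force regret $(K/\Delta)^{1/2}(SL)^{1/4}$. For $K\ge3$, an adaptive adversary can drive the regret of any algorithm with a near-optimal worst-case guarantee up to $\min\{(K^2SL/\Delta)^{1/3},(KL/\Delta)^{1/2}\}$. Both bounds are capped at $\sqrt{nK}$ for horizon $n$. A single algorithm matches both with high probability, without knowing $\Delta$, $S$ or $L$. The best previous bound for this model came from the theory of adversarial corruptions and has $(KL/\Delta)^{1/2}$ as its extra term, even for a single interval.
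\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, an algorithm picks one of $K$ arms in each of $n$ rounds and sees only the reward of that arm. Its regret is its shortfall relative to the best arm in hindsight. If rewards are i.i.d.\ and the best arm leads by a gap $\Delta$, the optimal regret is about $K/\Delta$ \citep{ucb}. If they are arbitrary, it is about $\sqrt{nK}$ \citep{exp3}. The algorithm \texttt{SAO} of \citet{BS12} attains both rates, up to logarithmic factors, with high probability and against adaptive adversaries.

\texttt{SAO} abandons the stochastic model for good as soon as one of its tests fails. Its authors singled out the next case to consider: the adversary is present only during a few short intervals. Figure~\ref{fig:game} makes this precise. The stochastic model is the case with no attacked rounds, and the adversarial model is the case $S=1$, $L=n$.

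\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.94\textwidth}\small
Known parameters: $K$ arms and $n$ rounds, with $n\ge K\ge2$.

Unknown parameters: integers $1\le S\le L$; a gap $\Delta\in(0,1]$; distributions $\nu_1,\dots,\nu_K$ on $[0,1]$ whose means satisfy $\mu_{i^*}\ge\mu_i+\Delta$ for some arm $i^*$ and all $i\ne i^*$.

\medskip
In round $t=1,\dots,n$:
\begin{enumerate}\itemsep0pt
\item[(1)] The adversary secretly makes the round \emph{clean} or \emph{attacked}. In a clean round the rewards $g_{i,t}\sim\nu_i$ are fresh independent samples. In an attacked round the adversary picks any $g_t\in[0,1]^K$.
\item[(2)] At the same time the algorithm picks an arm $I_t$. It then collects and observes $g_{I_t,t}$.
\end{enumerate}
\emph{Budget:} the attacked rounds form at most $S$ intervals, of total length at most $L$.

\medskip
\emph{Regret:} $R_t=\max_i\sum_{s\le t}(g_{i,s}-g_{I_s,s})$. In the stochastic model we also use $\oR_t=\sum_{s\le t}(\max_i\mu_i-\mu_{I_s})$.
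\end{minipage}}
\caption{The interval model. The distributions and the adversary together form a $(\Delta,S,L)$-instance. An \emph{adaptive} adversary sees the algorithm's past choices, and an \emph{oblivious} one does not.}
\label{fig:game}
\end{figure}

One would like to pay the stochastic rate for the clean rounds and the adversarial rate for the attacked ones, for a total of $K/\Delta+\sqrt{KL}$. Known results give much less. The attack is a corruption of total magnitude at most $L$, so \texttt{Tsallis-INF} has pseudo-regret $\tilde O(K/\Delta+\sqrt{KL/\Delta})$ \citep{ZS21}, where $\tilde O$ hides powers of $\log n$. As a function of the magnitude alone this cannot be improved \citep{Ito21}. The factor $1/\sqrt\Delta$ has a simple source: a lead built in $L$ attacked rounds takes $L/\Delta$ clean rounds to wear off. Our question is therefore the following.
\begin{quote}
How much regret can an adversary cause with $S$ intervals of total length $L$?
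\end{quote}

The answer lies between these two rates, and it depends on whether the adversary is adaptive. We express it through two time scales:
\[
\Tobl=\frac K{\Delta^2}+L+\frac{\sqrt{SL}}\Delta,
\qquad
\Tada=\frac K{\Delta^2}+L+\min\left\{\Big(\frac{SL\sqrt K}\Delta\Big)^{2/3},\ \frac L\Delta\right\}.
\]
Informally, these say for how many rounds the interval model can be as hard as the adversarial model.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds whenever $\Delta\le c$ and $n\ge1/c$.
\begin{itemize}
\item[(a)] For every algorithm there is an oblivious $(\Delta,S,L)$-instance on which
\[
\E[R_n]\ge c\sqrt{K\min\{n,\ \Tobl/\sqrt{\log n}\}}.
\]
\item[(b)] Let $K\ge3$ and $\kappa\ge1$. Suppose that an algorithm has $\E[\oR_t]\le\kappa\sqrt{Kt}$ for all $t\le n$ on all stochastic instances. Then there are an adaptive $(\Delta,S,L)$-instance and a round $t\le n$ such that, with probability at least $c$,
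\[
R_t\ge c\sqrt{K\min\{n,\ \Tada/(\kappa\log n)^{2/3}\}}.
\]
\end{itemize}
In both parts the algorithm may know $\Delta$, $S$ and $L$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is an algorithm \alg, which knows only $n$ and $K$, such that with probability at least $1-1/n$, for all $t\le n$:
\begin{itemize}\itemsep0pt
\item[(a)] in the adversarial model, $R_t\le O(\sqrt{Kt}\,\log^3n)$;
\item[(b)] on an oblivious $(\Delta,S,L)$-instance, $R_t\le O(\sqrt{K\Tobl}\,\log^5n)$;
\item[(c)] on an adaptive $(\Delta,S,L)$-instance, $R_t\le O(\sqrt{K\Tada}\,\log^5n)$.
\end{itemize}
\end{theorem}

By Theorem~\ref{thm:upper}(a), \alg{} meets the hypothesis of Theorem~\ref{thm:lower}(b) with $\kappa=O(\log^3n)$. So the two theorems match up to logarithmic factors. The condition $K\ge3$ is necessary: with two arms, $\Tobl$ is the right scale for both kinds of adversary (Remark~\ref{rem:two}).

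We present the oblivious lower bound first, in Section~\ref{sec:obl}, since it shows the main device in its simplest form. Section~\ref{sec:ada} treats adaptive adversaries, and Section~\ref{sec:alg} gives the algorithm.

\paragraph{Discussion.}
If $S$ is polylogarithmic, both time scales are $\tilde O(K/\Delta^2+L)$, and the ideal regret $\tilde O(K/\Delta+\sqrt{KL})$ is achievable. If $S=L$, the corruption bound is tight. In between, new exponents appear. The table shows the regret for $K=3$, $L=\Delta^{-2}$ and $n=\Delta^{-3}$, without logarithms.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$S=1$&$S=\Delta^{-1}$&$S=\Delta^{-2}$\\
\midrule
previous upper bound&$\Delta^{-3/2}$&$\Delta^{-3/2}$&$\Delta^{-3/2}$\\
tight bound, adaptive adversary&$\Delta^{-1}$&$\Delta^{-4/3}$&$\Delta^{-3/2}$\\
tight bound, oblivious adversary&$\Delta^{-1}$&$\Delta^{-5/4}$&$\Delta^{-3/2}$\\
\bottomrule
\end{tabular}
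\end{center}
Theorem~\ref{thm:lower}(b) is a polynomial form of what \citet{BS12} called the attack-defense tradeoff. In our construction, the algorithm could exhaust the adversary's budget by often playing arms that look bad. Its worst-case guarantee forbids this, because those arms might really be bad.

Some questions remain. The oblivious bound is tight at every horizon, in expectation. The adaptive bound is tight for high-probability guarantees on $\max_{t\le n}R_t$; we do not determine the expected regret in that case, or the regret in a prescribed round far beyond $\Tada$. Like \citet{BS12}, we work with the minimal gap, and in addition we assume that the best clean arm is unique. We have not optimized the logarithms.

\paragraph{Related work.}
The logarithmic factors in \citet{BS12} have been studied closely. \citet{ZS21} attain the optimal order of pseudo-regret in both models. \citet{AC16} and \citet{LLWZZ21} show that stochastic regret of about $\log^2n$ is necessary for high-probability adversarial guarantees.

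Intermediate models begin with the contaminated regime of \citet{SS14}. \citet{LMP18} measure an attack by its total magnitude $C$; see also \citet{GKT19}. For regret measured on the corrupted rewards, as it is here, the best bounds are $\tilde O(K/\Delta+\sqrt{KC/\Delta})$ \citep{ZS21,MS21}. The matching lower bound of \citet{Ito21} shrinks the gap during $C/\Delta$ consecutive rounds. Ours also shrink the gap for a long time, but must do so while leaving most rounds untouched. We know of no earlier bound in this line of work that improves when the attacked rounds are contiguous. Bounds in terms of $C$ can still be smaller than ours if the attacked rewards are changed only slightly.

Our masking lemma is a variant of the lower bound of \citet{QV18} for learning from untrusted batches. Paying for regret with negative regret appears in \citet{AC16} and \citet{QW26}. The latter paper, building on \citet{MZ21}, also separates oblivious from adaptive adversaries, for the different goal of bounding static and dynamic regret together.

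Several parts of the algorithm are borrowed. The base learner is log-barrier mirror descent \citep{WL18}, with a bonus of the kind used by \citet{FGMZ20}; see \citet{LLWZ20} for a related route to high-probability bounds. Running a bandit algorithm over blocks of rounds follows \citet{CSZ19}. Controlling the loss on every interval through geometric scales is familiar from \citet{KP11} and \citet{DGS15}.

\paragraph{High-level ideas.}
Shifting the mean of $a$ coin flips by $\Delta$ moves their joint law by only about $\Delta\sqrt a$ in total variation. An adversary who attacks that fraction of the blocks of length $a$ can therefore erase the gap. With $a=L/S$, the budget lasts for $\sqrt{SL}/\Delta$ rounds. An adaptive adversary can do better. It disguises the best arm as one of many bad arms, so that the algorithm rarely plays it, and it measures blocks in plays of that arm. Fewer observations then have to be faked.

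For the upper bound, we start from a learner whose regret is $\tilde O(\sqrt{KM})$, where $M$ counts the rounds in which two independent draws from its distribution disagree. In such a round the first draw differs from $i^*$ with probability at least $1/2$. So if the round is clean, replacing that draw by $i^*$ gains $\Omega(\Delta)$ on average. We treat these replacements as bets, and protect them with a stop-loss rule under which any $\ell$ consecutive bets lose only $\tilde O(\sqrt\ell)$. Once $M$ passes $\Tobl$ or $\Tada$, the bets earn about $\Delta M$, which pays for all further regret. The algorithm never has to decide which model it is in.

\section{Preliminaries}\label{sec:prelims}

Let $N_i(t)$ be the number of plays of arm $i$ in the first $t$ rounds. The algorithm's \emph{view} consists of its internal randomness, its choices and the rewards it has observed. The adversary may be randomized. We write $\Ber(p)$ for the Bernoulli distribution with mean $p$.

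Throughout, $\Lambda=\lceil C_0\log n\rceil$, where $C_0$ is a sufficiently large absolute constant that is fixed first. All other constants, including those hidden by $O(\cdot)$ and $\Omega(\cdot)$, are absolute. In Sections~\ref{sec:obl} and~\ref{sec:ada} we assume that $\Delta$ is small and $n$ is large, as in Theorem~\ref{thm:lower}, and we put
\[
t_0=\max\{L,\ \lfloor K/(800\Delta^2)\rfloor\}.
\]
Then $\min\{n,t_0\}$ is at least $K$, and exceeds any absolute constant that we need.

\section{A lower bound for oblivious adversaries}\label{sec:obl}

\subsection{Hiding a gap in a few blocks}

In the next lemma, $X$ is a block of rewards and $F$ indicates that the block is attacked. The bound on the posterior of $F$ will matter in Section~\ref{sec:ada}.

\begin{lemma}[Masking]\label{lem:mask}
Let $p,p'\in[\frac14,\frac34]$, let $a\ge1$ be an integer, and let $12|p-p'|\sqrt{a\Lambda}\le\pi\le\frac12$. There is a random pair $(F,X)\in\{0,1\}\times\{0,1\}^a$ such that:
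\begin{itemize}\itemsep0pt
\item[(a)] given $F=0$, the law of $X$ is $\Ber(p')^{\otimes a}$;
\item[(b)] the law of $X$ is within total variation distance $4e^{-\Lambda}$ of $\Ber(p)^{\otimes a}$;
\item[(c)] $\Pr[F=1\mid X]\le2\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P=\Ber(p)^{\otimes a}$, $P'=\Ber(p')^{\otimes a}$ and $\delta=|p-p'|$. Put $G=\{x:|\log(P'(x)/P(x))|\le\pi\}$. Under either law, $\log(P'/P)$ is a sum of $a$ independent terms in $[-4\delta,4\delta]$. Its mean is at most $6a\delta^2\le\pi/2$ in absolute value. By Hoeffding's inequality, $P(G^c)$ and $P'(G^c)$ are at most $2e^{-\Lambda}$.

Give $(F,X)$ the law proportional to the weights
\[
W(0,x)=(1-\pi)P'(x),\qquad W(1,x)=\big(P(x)-(1-\pi)P'(x)\big)\,\ind\{x\in G\}.
\]
These are nonnegative because $(1-\pi)e^\pi\le1$. Part (a) is immediate. The total weight is $Z=P(G)+(1-\pi)P'(G^c)\le1+2e^{-\Lambda}$, and $\Pr[X=x]=P(x)/Z$ on $G$. So the distance in (b) is at most $P(G^c)+(1-1/Z)_+\le4e^{-\Lambda}$. The posterior in (c) is zero outside $G$, and at most $1-(1-\pi)e^{-\pi}\le2\pi$ on $G$.
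\end{proof}

\subsection{A hard instance}

The adversary will imitate a version of the standard instance of \citet{exp3}. Fix $t\ge K$ and an integer $k\ge2$ with $K/2\le k\le K$, and let $\eps=\frac1{20}\sqrt{k/t}$. For $j\le k$, let $\mathcal H_j$ be the following Bernoulli instance. Arm $j$ has mean $\frac12+\eps$, and the other arms in $\{1,\dots,k\}$ have mean $\frac12$. The remaining $K-k$ arms, called \emph{decoys}, have mean $\frac12-\Delta$.

\begin{claim}\label{cl:hard}
For every algorithm there is $j\le k$ such that $\Pr[N_j(t)\le3t/4]\ge\frac14$ on $\mathcal H_j$.
\end{claim}

\begin{proof}
Let $\mathcal H_0$ be the instance in which arms $1,\dots,k$ all have mean $\frac12$ and the decoys are unchanged. Choose $j\le k$ with $\E[N_j(t)]\le t/k\le t/2$ on $\mathcal H_0$. By Markov's inequality, the event has probability at least $\frac13$ there. The Kullback--Leibler divergence from the view on $\mathcal H_0$ to the view on $\mathcal H_j$ is at most $4\eps^2t/k=\frac1{100}$. By Pinsker's inequality, the probability changes by at most $\frac1{12}$.
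\end{proof}

\begin{claim}\label{cl:easy}
If $t\le L$ or $\eps\ge\Delta$, then some oblivious $(\Delta,S,L)$-instance with $i^*=j$ has the same reward law as $\mathcal H_j$ in the first $t$ rounds. One of these conditions holds whenever $t\le t_0$.
\end{claim}

\begin{proof}
If $t\le L$, attack the first $t$ rounds and draw their rewards from $\mathcal H_j$. If $\eps\ge\Delta$, use $\mathcal H_j$ itself with no attack. Finally, $t\le K/(800\Delta^2)$ implies $\eps\ge\Delta$.
\end{proof}

\subsection{Analysis}

We prove Theorem~\ref{thm:lower}(a). Let $c_1>0$ be a small constant. Put $t_1=\lfloor c_1\sqrt{SL}/(\Delta\sqrt\Lambda)\rfloor$ if $S\ge\Lambda$, and $t_1=0$ otherwise. Let $t=\min\{n,\max\{t_0,t_1\}\}$. When $S<\Lambda$ we have $\sqrt{SL}/(\Delta\sqrt\Lambda)\le L+\Delta^{-2}$. So in all cases $t=\Omega(\min\{n,\Tobl/\sqrt\Lambda\})$.

Take $k=K$, and take $j$ from Claim~\ref{cl:hard}. On $\mathcal H_j$, the expected regret against arm $j$ in the first $t$ rounds is at least $\eps t/16=\Omega(\sqrt{Kt})$. It suffices to find an oblivious instance with $i^*=j$ that attacks only within the first $t$ rounds, and whose rewards in those rounds are within total variation distance $n^{-3}$ of $\mathcal H_j$. Indeed, the later rounds are then clean, and add nonnegative expected regret against $j$.

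By Claim~\ref{cl:easy} we may assume that $L<t\le t_1$ and $\eps<\Delta$. In clean rounds, arm $j$ is $\Ber(\frac12+\Delta)$ and the others are $\Ber(\frac12)$. Apply Lemma~\ref{lem:mask} with
\[
p=\tfrac12+\eps,\qquad p'=\tfrac12+\Delta,\qquad a=\lfloor L/S\rfloor,\qquad\pi=12\Delta\sqrt{a\Lambda}.
\]
The inequality $L<t_1$ gives $\pi\le12c_1\le\frac12$.

Split the first $t$ rounds into $\lceil t/a\rceil\le2t/a$ blocks of length $a$, truncating the last one. Before the game, draw an independent pair $(F,X)$ for each block. If $F=1$, attack the block, giving arm $j$ the rewards $X$ and the other arms independent $\Ber(\frac12)$ rewards. If $F=0$, leave the block clean. By Lemma~\ref{lem:mask}(a,b), the rewards are within distance $4ne^{-\Lambda}$ of $\mathcal H_j$.

The number of attacked blocks is binomial. Since $a\ge L/(2S)$, its mean is at most
\[
\frac{4\pi t}a=48\Delta t\sqrt{\Lambda/a}\le48\sqrt2\,c_1S\le\frac S6.
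\]
By the Chernoff bound, it exceeds $S$ with probability at most $2^{-S}\le2^{-\Lambda}$. In that case the adversary attacks nothing. The budget is now always respected, because $Sa\le L$, and the total distance is at most $4ne^{-\Lambda}+2^{-\Lambda}\le n^{-3}$. This proves Theorem~\ref{thm:lower}(a).

\section{The lower bound for adaptive adversaries}\label{sec:ada}

We prove Theorem~\ref{thm:lower}(b). For a small constant $c_1>0$, put
\[
t_1=\left\lfloor\frac{c_1}{(\kappa\Lambda)^{2/3}}\min\Big\{\Big(\frac{SL\sqrt K}\Delta\Big)^{2/3},\frac L\Delta\Big\}\right\rfloor,
\qquad t=\min\{n,\max\{t_0,t_1\}\}.
\]
Take $k=\lceil K/2\rceil\ge2$, which leaves at least $K/3$ decoys, and take $j$ from Claim~\ref{cl:hard}. We will show that $R_t\ge\eps t/4=\Omega(\sqrt{Kt})$ with constant probability, which suffices.

\subsection{The construction}

On $\mathcal H_j$, each play of a decoy adds at least $\Delta$ to $\oR_t$. By the hypothesis on the algorithm, some decoy $h$ has $\E[N_h(t)]\le3\kappa\sqrt{t/K}/\Delta$. Let $\bar N=300\kappa\sqrt{t/K}/\Delta$, and let $\mathcal E$ be the event
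\[
N_j(t)\le\tfrac34t,\qquad N_h(t)\le\bar N,\qquad
\sum_{s\le t:\,I_s\ne j}\big(g_{I_s,s}-\tfrac12\big)\le2\sqrt t.
\]
This event is determined by the view. On $\mathcal H_j$, the sum is bounded above by a martingale with variance at most $t/4$. So Claim~\ref{cl:hard} and the inequalities of Markov and Chebyshev give
\begin{equation}\label{eq:E}
\Pr[\mathcal E]\ge\tfrac14-\tfrac1{100}-\tfrac1{16}>0.17\qquad\text{on }\mathcal H_j.
\end{equation}

If Claim~\ref{cl:easy} applies, we use the instance it provides. Assume now that it does not, so that $L<t\le t_1$ and $\eps<\Delta$. The clean distributions are those of $\mathcal H_j$, except that the decoy $h$ is $\Ber(\frac12+2\Delta)$. Thus $i^*=h$, with gap at least $\Delta$. Apply Lemma~\ref{lem:mask} with
\[
p=\tfrac12-\Delta,\qquad p'=\tfrac12+2\Delta,\qquad\pi=\frac L{200t},\qquad
a=\left\lfloor\frac{\pi^2}{(36\Delta)^2\Lambda}\right\rfloor.
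\]
Here $a\ge1$, because $t\le c_1L/(\Delta\sqrt\Lambda)$.

\emph{Block} $r$ consists of the rounds $s\le t$ with $(r-1)a\le N_h(s-1)<ra$. It is an interval, and the adversary knows in advance of each round which block it belongs to. At the start of block $r$, the adversary draws an independent pair $(F_r,X_r)$. If $F_r=0$, the block is clean. If $F_r=1$, every round of the block is attacked. The reward of arm $h$ is then the first entry of $X_r$ that the algorithm has not yet collected, and the other arms get fresh samples from their clean distributions. We ignore the budget for the moment.

\subsection{Analysis}

\begin{claim}\label{cl:budget}
With probability at least $\frac18$, the event $\mathcal E$ holds and the attack stays within the budget.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:mask}(a), the joint law of the view and the flags $F_r$ is unchanged if the observed rewards of arm $h$ are read from $X_r$ in clean blocks too. The algorithm then reads these rewards in order from the tape $X_1X_2\cdots$. By Lemma~\ref{lem:mask}(b), its view is within distance $4te^{-\Lambda}\le0.01$ of the view on $\mathcal H_j$. So $\Pr[\mathcal E]>0.16$, by~\eqref{eq:E}.

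The view depends on $(F_r,X_r)$ only through $X_r$. Hence Lemma~\ref{lem:mask}(c) gives $\Pr[F_r=1\mid\text{view}]\le2\pi$. The block lengths are functions of the view and sum to $t$. So the expected number of attacked rounds is at most $2\pi t=L/100$, and this number exceeds $L$ with probability at most $0.01$.

On $\mathcal E$, only the first $\lfloor\bar N/a\rfloor+1$ blocks can be nonempty. The expected number of flagged blocks among them is at most
\[
2\pi+\frac{2\pi\bar N}a
\le\frac1{100}+O\Big(\frac{\bar N\Delta^2\Lambda}\pi\Big)
=\frac1{100}+O\Big(\frac{\kappa\Lambda\Delta\,t^{3/2}}{L\sqrt K}\Big)
\le\frac1{100}+O(c_1^{3/2}S)\le\frac S{50}.
\]
This number exceeds $S$ with probability at most $0.02$. Finally, $0.16-0.01-0.02>\frac18$.
\end{proof}

The actual adversary stops attacking for good as soon as one more attacked round would violate the budget. This changes nothing on the event of Claim~\ref{cl:budget}.

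Condition on the view and the flags, within that event. (In the case of Claim~\ref{cl:easy}, condition on a view in $\mathcal E$.) The $m=t-N_j(t)\ge t/4$ unobserved rewards of arm $j$ are still independent $\Ber(\frac12+\eps)$ variables, since neither the algorithm nor the adversary has used them. As $t$ is large, the Berry--Esseen theorem shows that their sum is at least $m(\frac12+\eps)+2\sqrt t$ with probability $\Omega(1)$. By the definition of $\mathcal E$, the algorithm collects at most $m/2+2\sqrt t$ in those rounds. So $R_t\ge\eps m\ge\eps t/4$ with probability $\Omega(1)$. This proves Theorem~\ref{thm:lower}(b).

\section{A matching algorithm}\label{sec:alg}

\subsection{The \alg{} algorithm}

The algorithm runs in epochs with parameters $M=M_0,2M_0,4M_0,\dots$, where $M_0=1024K\Lambda^2$. Certain rounds are \emph{side rounds}, and an epoch is \emph{complete} after its $M$-th side round. Everything is then restarted. We describe one epoch and number its rounds from $1$.

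\paragraph{One round.}
A \emph{base learner} maintains a distribution $q_t$ over arms. Draw $A_t$ and $B_t$ independently from $q_t$, and draw a fair bit $\sigma_t$. If $\sigma_t=1$ or $A_t=B_t$, play $A_t$. Otherwise $t$ is a side round. In a side round we toss another fair coin and, without looking at it, take one of the following actions.
\begin{description}\itemsep0pt
\item[(Pass)] Play $A_t$. The \emph{score} of the round is $0$. We also call this action $0$.
\item[(Bet on arm $i$)] On heads, play $i$ and score $g_{i,t}$. On tails, play $A_t$ and score $-g_{A_t,t}$.
\end{description}
The score is an observable, unbiased estimate of the gain over playing $A_t$. We write $\zeta_{i,t}\in[-1,1]$ for the score that a bet on $i$ would get, whether or not it is placed.

\paragraph{The base learner.}
Let $\eta=\sqrt{K/M}$ and $\gamma=16\Lambda\eta\le\frac12$. Let $q_1$ be uniform. Put $\rho_{i,t}=\max_{s\le t}1/q_{i,s}$ and $\rho_{i,0}=0$. Define an estimate and a bonus by
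\[
y_{i,t}=2\sigma_t\,g_{A_t,t}\Big(\frac{\ind\{A_t=i\}}{q_{i,t}}-1\Big),
\qquad
\beta_{i,t}=\gamma(1-q_{i,t})+\frac{\rho_{i,t}-\rho_{i,t-1}}{4\eta}.
\]
Let $\Phi(u,q)=\sum_i\big(u_i/q_i-1-\log(u_i/q_i)\big)$. Then $q_{t+1}$ maximizes $\eta\ip{q,y_t+\beta_t}-\Phi(q,q_t)$ over the distributions $q$ with all $q_i\ge1/(nK)$. The base learner uses no observations from side rounds.

\paragraph{Trials.}
Let $\theta(\ell)=4\sqrt{\ell\Lambda}$, and let $b$ be a power of two. An \emph{$(i,b)$-trial} handles $b$ side rounds, which we refer to as its \emph{calls} and number $1,\dots,b$. A \emph{dyadic block} is a set of calls of the form $\{(r-1)2^e+1,\dots,r2^e\}$. The trial bets on $i$ at every call, subject to the following rule.
\begin{quote}
\emph{Stop-loss rule.} Once the score accumulated within a dyadic block $D$ is at most $-\theta(|D|)$, the block is \emph{tripped}, and the trial passes on the remaining calls of $D$.
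\end{quote}
The \emph{value} of a trial is the smaller of its total score and $\theta(b)$.

\begin{claim}\label{cl:stop}
Every initial segment of a dyadic block $D$ has score at least $-2\theta(|D|)$. Any $\ell$ consecutive calls of a trial have score at least $-14\,\theta(\ell)$.
\end{claim}

\begin{proof}
The threshold is overshot by at most $1\le\theta(|D|)$. An interval of $\ell$ calls is a disjoint union of dyadic blocks, at most two of each length. So it loses at most $4\theta(\ell)\sum_{e\ge0}2^{-e/2}\le14\,\theta(\ell)$.
\end{proof}

\paragraph{Agents.}
The \emph{scales} are the powers of two $b\le M/K$. There are at most $\Lambda$ of them, since $M\le\max\{M_0,2n\}$. Put
\[
\alpha=\frac1{3\Lambda},\qquad w_b=\sqrt{\frac b{KM}}\le\frac1K.
\]
Each side round is given, independently at random, to at most one \emph{agent}, and counts as a call of that agent. If no agent is chosen, the algorithm passes. Each scale $b$ has the following agents.
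\begin{description}
\item[(Selector, probability $\alpha$)] It divides its calls into groups of $b$. Before each group, a copy of \EXPp{} with horizon $\lceil M/b\rceil$ picks $i\in\{0,\dots,K\}$. If $i\ge1$, the selector runs an $(i,b)$-trial and reports its value, divided by $2\theta(b)$, to \EXPp. If $i=0$, it passes $b$ times and reports $0$.
\item[(Monitor $(i,b)$, one for each arm $i$, probability $\alpha w_b$)] It runs $(i,b)$-trials one after another.
\item[(Follower, probability $\alpha$)] At each call, a copy of \EXPp{} with horizon $M$ picks $i\in\{0,\dots,K\}$. The follower bets on $i$ if $i\ge1$ and monitor $(i,b)$ would bet at its next call. Otherwise it passes. It reports its score to \EXPp.
\end{description}

The selector is meant for oblivious adversaries. An adaptive adversary could watch which arm it has selected and attack only the trials of $i^*$. The monitors prevent this by trying all arms at once, at the highest rate that the worst-case guarantee allows. The follower then copies the most successful monitor at a higher rate.

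\subsection{Concentration inequalities}\label{sec:conc}

We use the Hoeffding--Azuma inequality and two other standard tools. The first is a form of Freedman's inequality. If $X_s\le B$ are martingale differences and $0<\lambda\le1/B$, then with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:freedman}
\sum_{s\le m}X_s\le\lambda\sum_{s\le m}\E[X_s^2\mid\mathcal F_{s-1}]+\frac\Lambda\lambda\qquad\text{for all }m.
\end{equation}
This follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales. In particular, bounded increments with total conditional variance at most a fixed $V$ give deviations $O(\sqrt{V\Lambda}+\Lambda)$.

\begin{theorem}[\citealp{exp3}; {\citealp[Theorem 2.4]{Bub10}}]\label{thm:exp3}
Consider $k$ actions, horizon $m$ and rewards in $[0,1]$ chosen by an adaptive adversary. When tuned for confidence $\delta$, \EXPp{} has regret at most $5.15\sqrt{mk\log(k/\delta)}$ with probability at least $1-\delta$.
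\end{theorem}

We take $\delta=e^{-\Lambda}$ and rescale rewards from $[-1,1]$. The bound holds for every prefix as well, by padding the prefix with equal rewards and taking a union bound.

Below, these tools are applied at most $\Lambda n^{O(1)}$ times over all epochs, each time with failure probability $e^{-\Lambda}$. So all their conclusions hold together with probability at least $1-1/n$, and we work on that event. Fix an epoch. We need the following bounds, for every initial part of it.

\paragraph{Regret and scores.}
Appendix~\ref{app:base} shows that $\sum_t(g_{i,t}-g_{A_t,t})\le O(\Lambda\sqrt{KM})$ for every arm $i$. When a bet is placed, $g_{I_t,t}-g_{A_t,t}$ differs from the score by $\pm g_{A_t,t}$, with a fair random sign. In all other rounds $I_t=A_t$. There are at most $M$ bets, so for every arm $i$,
\begin{equation}\label{eq:main}
\sum_t(g_{i,t}-g_{I_t,t})\le O(\Lambda\sqrt{KM})-(\text{total score}).
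\end{equation}

\paragraph{Numbers of calls.}
Suppose that an agent, or a set of agents, is chosen with probability $p$. Let $N$ be its number of calls, and $L'$ the number of these that are attacked. By~\eqref{eq:freedman},
\begin{equation}\label{eq:calls}
N\le2pM+\Lambda,\qquad L'\le2pL+\Lambda,\qquad N\ge\tfrac12pM-2\Lambda\ \text{ in a complete epoch}.
\end{equation}
In the agent's own numbering, its attacked calls form at most $\min\{S,L'\}$ intervals.

\paragraph{Clean bets on the best arm.}
The remaining bounds concern the interval model. Let $b^*$ be the power of two in $[2^{12}\Lambda/\Delta^2,\,2^{13}\Lambda/\Delta^2)$, and suppose that it is a scale of the epoch. Condition on the past and on $t$ being a clean side round. Then $A_t$ and $B_t$ are distinct and exchangeable, so $A_t\ne i^*$ with probability at least $\frac12$. The conditional mean of $\zeta_{i^*,t}$ is therefore $\frac12(\mu_{i^*}-\E[\mu_{A_t}])\ge\Delta/4$. The choice of agent is independent of $\zeta_t$. Hence, by the Hoeffding--Azuma inequality, every initial segment of every dyadic block $D$ of an $(i^*,b^*)$-trial satisfies
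\begin{equation}\label{eq:clean}
\text{score on clean calls}\ \ge\ \tfrac\Delta4\,(\text{number of clean bets})-\tfrac12\theta(|D|).
\end{equation}
We apply this to the trials of monitor $(i^*,b^*)$. For an oblivious adversary we also apply it to the \emph{hypothetical} $(i^*,b^*)$-trials that use the scores $\zeta_{i^*,t}$ on each group of calls of the selector of scale $b^*$.

\paragraph{Sampling.}
For a side round $t$, let $x_t=\zeta_{i^*,t}$ if monitor $(i^*,b^*)$ would bet at its next call, and $x_t=0$ otherwise. Given the past, the choice of agent is independent of $x_t$. So for an agent chosen with probability $p$,
\begin{equation}\label{eq:sample}
\Big|\sum_{\text{its calls }t}x_t-p\sum_{\text{side rounds }t}x_t\Big|\le O\big(\sqrt{pM\Lambda}+\Lambda\big).
\end{equation}

\subsection{Analysis in the adversarial model}

\begin{lemma}\label{lem:safe}
Against any adversary, at any time in the epoch and for each scale $b$, each of the following is at least $-O(\Lambda\sqrt{KM})$: the score of the selector, the score of the follower, and the total score of the $K$ monitors.
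\end{lemma}

\begin{proof}
For the follower, action $0$ always has reward $0$, and the reward vector of a call is independent of the action drawn for it. Theorem~\ref{thm:exp3} bounds its loss by $O(\sqrt{KM\Lambda})$.

For the selector, the adversary may react during a group to the selected action. Theorem~\ref{thm:exp3} still applies. Given the past, each action determines a law for the transcript up to the end of the group. Draw a transcript for every action in advance, and continue the game from the one that is selected. This is a legitimate adversary for \EXPp{} that generates the same process, and action $0$ has reward $0$. So the finished trials have total value at least $-O(\theta(b)\sqrt{K\Lambda M/b})=-O(\Lambda\sqrt{KM})$. A trial's score is at least its value, and an unfinished trial loses at most $2\theta(b)$.

By~\eqref{eq:calls}, the monitors together receive $N=O(\sqrt{KbM})$ calls. They begin at most $N/b+K$ trials, each of which loses at most $2\theta(b)$. Since $b\le M/K$, their total loss is $O(\sqrt{KM\Lambda})$.
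\end{proof}

Summing over scales and using~\eqref{eq:main}, the regret against any arm in any initial part of an epoch is at most
\begin{equation}\label{eq:U}
U(M):=C_1\Lambda^2\sqrt{KM}
\end{equation}
for a constant $C_1$. The epoch containing round $t$ of the game has $M\le\max\{M_0,2t\}$. So $R_t\le O(\Lambda^2\sqrt{Kt}+\Lambda^3K)$. Together with $R_t\le t$, this proves Theorem~\ref{thm:upper}(a).

\subsection{Analysis in the interval model}

We now show that long epochs have negative regret. In this subsection we write $b$ for $b^*$. If the attacked calls of a trial form intervals of lengths $\ell_1,\ell_2,\dots$, we define its \emph{damage} as $d=\sum_r\sqrt{\ell_r}$. The next lemma is the reason that an interval of length $\ell$ costs only as much as $\sqrt\ell$ units of corruption.

\begin{lemma}\label{lem:trial}
A finished $(i^*,b)$-trial that satisfies~\eqref{eq:clean} and has damage $d\le\sqrt b/80$ has value $\theta(b)$.
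\end{lemma}

\begin{proof}
We first show that few calls are lost to the stop-loss rule. Let $D$ be a tripped block, and consider the initial segment that tripped it. Its clean calls score at least $-\theta(|D|)/2$, by~\eqref{eq:clean}. Its intersection with the $r$-th attacked interval scores at least $-14\,\theta(\ell_r)$, by Claim~\ref{cl:stop}. Therefore
\[
\sqrt{|D|}\le28\sum_{r:\ \text{interval $r$ meets }D}\sqrt{\ell_r}.
\]
The maximal tripped blocks are disjoint. Discard those that lie inside an attacked interval. Each attacked interval meets at most two of the rest, since any such block contains one of its endpoints. So the remaining blocks satisfy $\sum_D\sqrt{|D|}\le56d$, and hence $\sum_D|D|\le(56d)^2$.

There are at most $d^2$ attacked calls, and $(56^2+1)d^2\le b/2$. So at least $b/2$ calls are clean bets. By~\eqref{eq:clean} and Claim~\ref{cl:stop}, the total score is at least
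\[
\frac{\Delta b}8-\frac{\theta(b)}2-14\sum_r\theta(\ell_r)\ \ge\ \frac{\Delta b}8-\theta(b)\ \ge\ \theta(b),
\]
where the last step uses $b\ge2^{12}\Lambda/\Delta^2$.
\end{proof}

\begin{corollary}\label{cor:run}
There is a constant $C_2$ with the following property. Suppose that consecutive $(i^*,b)$-trials satisfying~\eqref{eq:clean} are run on $N$ calls, of which $L'$ are attacked, in at most $S'$ intervals. If
\begin{equation}\label{eq:enough}
N\ge C_2\big(b+L'+\sqrt{bS'L'}\big),
\end{equation}
then the total value of the finished trials and the total score are both at least $\Delta N/50$.
\end{corollary}

\begin{proof}
An attacked interval of length $\ell$ covers at most $\ell/b$ whole trials, and parts of at most two others. It contributes at most $\ell/\sqrt b+2\sqrt\ell$ to the total damage. By Cauchy--Schwarz, the number of trials with damage above $\sqrt b/80$ is at most $m=80L'/b+160\sqrt{S'L'/b}$. These trials, and the unfinished one, lose at most $2\theta(b)$ each. By Lemma~\ref{lem:trial}, both totals are at least $\theta(b)(N/b-3-3m)$. For large $C_2$ this is at least $\theta(b)N/(2b)$. Finally, $\theta(b)/b\ge\Delta/23$.
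\end{proof}

Let $T=\Tobl$ for an oblivious adversary and $T=\Tada$ for an adaptive one. Put $M^*=C_3\Lambda^6T$, where $C_3$ is large compared with all earlier constants.

\begin{lemma}\label{lem:profit}
In a complete epoch with $M\ge M^*$, the selector or the follower of scale $b$ has score at least $\alpha\Delta M/200-O(\Lambda\sqrt{KM})$.
\end{lemma}

\begin{proof}
Since $T\ge K/\Delta^2$, we have $M/(Kb)\ge2^{-13}C_3\Lambda^5$. In particular, $b$ is a scale.

\emph{Oblivious adversary.} The base learner ignores side rounds, and the adversary ignores the algorithm. So the vectors $\zeta_t$ and the selector's groups of calls are independent of the randomness of its \EXPp. The reward of action $i$ in a group is thus the rescaled value of the hypothetical $(i,b)$-trial on that group, whichever actions are selected. By~\eqref{eq:calls}, the selector has $N\ge\alpha M/4$ calls. Also $b+L+\sqrt{bSL}=O(\Lambda\Tobl)$, so~\eqref{eq:enough} holds. By Corollary~\ref{cor:run}, the hypothetical trials of $i^*$ have total value at least $\alpha\Delta M/200$. By Theorem~\ref{thm:exp3}, the selector's score is smaller by at most $O(\Lambda\sqrt{KM})$.

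\emph{Adaptive adversary.} Monitor $(i^*,b)$ is chosen with probability $p=\alpha w_b$, and
\begin{equation}\label{eq:pM}
pM=\alpha b\sqrt{M/(Kb)}=\Omega\big(\sqrt{C_3}\,\Lambda b\big).
\end{equation}
By~\eqref{eq:calls}, it has $N\ge pM/4$ calls, with $L'\le2pL+\Lambda$ and $S'\le\min\{S,L'\}$. We check~\eqref{eq:enough}. The terms $b$ and $L'$ are covered by~\eqref{eq:pM} and $M\ge C_3L$. If $pL\le\Lambda$, the last term is $O(\Lambda\sqrt b)$, which is also covered by~\eqref{eq:pM}. Otherwise $L'\le3pL$, and
\[
\frac{\sqrt{bS'L'}}{pM}
\le\min\left\{\sqrt{\frac{3bSL}{pM^2}},\ \frac{3L\sqrt b}M\right\}
=O\left(\min\left\{\Big(\frac{\Lambda^{3/2}SL\sqrt K}{\Delta M^{3/2}}\Big)^{1/2},\ \frac{L\sqrt\Lambda}{\Delta M}\right\}\right).
\]
Since $M\ge C_3\Lambda^6\Tada$, this is as small as we need.

By Corollary~\ref{cor:run}, the monitor scores at least $\Delta pM/200$. Its score is the sum of $x_t$ over its calls. By~\eqref{eq:pM} we have $pM=\Omega(\sqrt{C_3}\,\Lambda/\Delta^2)$, so~\eqref{eq:sample} gives
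\[
\sum_{\text{side rounds}}x_t\ge\frac{\Delta N}{50p}-O\Big(\sqrt{M\Lambda/p}+\Lambda/p\Big)\ge\frac{\Delta M}{200}.
\]
In the last step we used the sharper bound $N\ge pM/3$, which also follows from~\eqref{eq:calls} and~\eqref{eq:pM}. Now apply~\eqref{eq:sample} to the follower. On its calls, action $i^*$ has total reward at least $\alpha\Delta M/200-O(\sqrt{M\Lambda})$. Theorem~\ref{thm:exp3} completes the proof.
\end{proof}

We can now finish. By~\eqref{eq:main} and Lemmas~\ref{lem:safe} and~\ref{lem:profit}, the regret against any arm in a complete epoch with $M\ge M^*$ is at most
\[
O(\Lambda^2\sqrt{KM})-\frac{\Delta M}{600\Lambda}\ \le\ -U(2M),
\]
because $M\ge C_3\Lambda^6K/\Delta^2$. Such an epoch pays in advance for any initial part of the next one.

Consider any round, in an epoch with parameter $M$. If $M<2M^*$, then~\eqref{eq:U} bounds the regret so far by a geometric sum of order $U(M^*)$. Otherwise the previous epoch cancels the current one, and the other epochs with parameter at least $M^*$ have negative regret. The remaining epochs again contribute $O(U(M^*))$. Since $U(M^*)=O(\Lambda^5\sqrt{KT})$, this proves Theorem~\ref{thm:upper}(b,c).

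\begin{remark}[Two arms]\label{rem:two}
For $K=2$, monitoring is free. In a side round $A_t$ is uniform on $\{1,2\}$. So, given $g_t$, the quantity $\zeta'_{i,t}=(\ind\{A_t=i\}-\frac12)\,g_{A_t,t}$ has the same mean as $\zeta_{i,t}$, and it is observed when the algorithm passes. Modify the algorithm so that $w_b=\frac12$ and the monitors always pass, simulating their trials with $\zeta'$. Their true score is zero, so Lemma~\ref{lem:safe} still holds. In the adaptive case of Lemma~\ref{lem:profit} we now have $p=\alpha/2$, so~\eqref{eq:enough} already follows from $M\ge C_3\Lambda^6\Tobl$. Replacing $\zeta'$ by $\zeta$ changes $\sum_tx_t$ by $O(\sqrt{M\Lambda})$, by the Hoeffding--Azuma inequality. Thus, with two arms, the bound of Theorem~\ref{thm:upper}(b) is attainable against adaptive adversaries.
\end{remark}

\begingroup\small
\begin{thebibliography}{99}\itemsep0pt

\bibitem[Auer et~al.(2002a)]{ucb}
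P.~Auer, N.~Cesa-Bianchi and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 2002.

\bibitem[Auer et~al.(2002b)]{exp3}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.} 32, 2002.

\bibitem[Auer and Chiang(2016)]{AC16}
P.~Auer and C.-K.~Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. \emph{COLT}, 2016.

\bibitem[Bubeck(2010)]{Bub10}
S.~Bubeck. \emph{Bandits Games and Clustering Foundations}. PhD thesis, Universit\'e Lille 1, 2010.

\bibitem[Bubeck and Slivkins(2012)]{BS12}
S.~Bubeck and A.~Slivkins. The best of both worlds: stochastic and adversarial bandits. \emph{COLT}, 2012. arXiv:1202.4473.

\bibitem[Cheung et~al.(2019)]{CSZ19}
W.~C.~Cheung, D.~Simchi-Levi and R.~Zhu. Learning to optimize under non-stationarity. \emph{AISTATS}, 2019.

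\bibitem[Daniely et~al.(2015)]{DGS15}
A.~Daniely, A.~Gonen and S.~Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.

\bibitem[Foster et~al.(2020)]{FGMZ20}
D.~Foster, C.~Gentile, M.~Mohri and J.~Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.

\bibitem[Gupta et~al.(2019)]{GKT19}
A.~Gupta, T.~Koren and K.~Talwar. Better algorithms for stochastic bandits with adversarial corruptions. \emph{COLT}, 2019.

\bibitem[Ito(2021)]{Ito21}
S.~Ito. On optimal robustness to adversarial corruption in online decision problems. \emph{NeurIPS}, 2021. arXiv:2109.10963.

\bibitem[Kapralov and Panigrahy(2011)]{KP11}
M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. \emph{NIPS}, 2011.

\bibitem[Lee et~al.(2020)]{LLWZ20}
C.-W.~Lee, H.~Luo, C.-Y.~Wei and M.~Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.

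\bibitem[Lee et~al.(2021)]{LLWZZ21}
C.-W.~Lee, H.~Luo, C.-Y.~Wei, M.~Zhang and X.~Zhang. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. \emph{ICML}, 2021.

\bibitem[Lykouris et~al.(2018)]{LMP18}
T.~Lykouris, V.~Mirrokni and R.~Paes Leme. Stochastic bandits robust to adversarial corruptions. \emph{STOC}, 2018.

\bibitem[Marinov and Zimmert(2021)]{MZ21}
T.~Marinov and J.~Zimmert. The Pareto frontier of model selection for general contextual bandits. \emph{NeurIPS}, 2021.

\bibitem[Masoudian and Seldin(2021)]{MS21}
S.~Masoudian and Y.~Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. \emph{COLT}, 2021.

\bibitem[Qian and Wei(2026)]{QW26}
J.~Qian and C.-Y.~Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

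\bibitem[Qiao and Valiant(2018)]{QV18}
M.~Qiao and G.~Valiant. Learning discrete distributions from untrusted batches. \emph{ITCS}, 2018.

\bibitem[Seldin and Slivkins(2014)]{SS14}
Y.~Seldin and A.~Slivkins. One practical algorithm for both stochastic and adversarial bandits. \emph{ICML}, 2014.

\bibitem[Wei and Luo(2018)]{WL18}
C.-Y.~Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.

\bibitem[Zimmert and Seldin(2021)]{ZS21}
J.~Zimmert and Y.~Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. \emph{JMLR} 22, 2021.

\end{thebibliography}
\endgroup

\appendix
\section{Regret of the base learner}\label{app:base}

We prove the bound used for~\eqref{eq:main}: against any adversary, with high probability, $\sum_t(g_{i,t}-g_{A_t,t})\le O(\Lambda\sqrt{KM})$ for every arm $i$. All sums run over the first $m$ rounds of the epoch, and all bounds hold for every $m$ at once. Conditional expectations are taken given the past and $g_t$.

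\paragraph{Total variance.}
Let $\omega_t=1-\|q_t\|_2^2$. Round $t$ is a side round with conditional probability $\omega_t/2$, and there are at most $M$ side rounds. So~\eqref{eq:freedman} with $\lambda=\frac12$ gives $\sum_t\omega_t\le4M+8\Lambda\le5M$. The quantity $\sum_iq_{i,t}^2y_{i,t}^2$ lies in $[0,8]$ and has conditional mean at most $2\omega_t$. The reward $g_{A_t,t}$ has conditional variance at most $\omega_t$. Two more applications of~\eqref{eq:freedman} give
\begin{equation}\label{eq:var}
\sum_t\sum_iq_{i,t}^2y_{i,t}^2=O(M),\qquad
\sum_t\big(\ip{q_t,g_t}-g_{A_t,t}\big)\le O(\sqrt{M\Lambda}).
\end{equation}

\paragraph{The bonus covers the estimation error.}
The conditional mean of $y_{i,t}$ is $\bar y_{i,t}=g_{i,t}-\ip{q_t,g_t}$. We have $\bar y_{i,t}-y_{i,t}\le3$, and the conditional variance is at most $2(1-q_{i,t})/q_{i,t}\le2\rho_{i,m}(1-q_{i,t})$. Since $\rho_{i,m}\in[K,nK]$, a union bound over $O(\log n)$ powers of two lets us use~\eqref{eq:freedman} with some $\lambda$ between $\gamma/(4\rho_{i,m})$ and $\gamma/(2\rho_{i,m})$. For every arm $i$, this yields
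\begin{equation}\label{eq:bonus}
\sum_t(\bar y_{i,t}-y_{i,t})\le\gamma\sum_t(1-q_{i,t})+\frac{4\Lambda\rho_{i,m}}\gamma=\sum_t\beta_{i,t}.
\end{equation}

\paragraph{The bonus is cheap.}
Whenever $\rho_{i,t}>\rho_{i,t-1}$, we have $q_{i,t}=1/\rho_{i,t}$. So $q_{i,t}(\rho_{i,t}-\rho_{i,t-1})$ is always at most $1$, and for $t\ge2$ it is at most $\log(\rho_{i,t}/\rho_{i,t-1})$. Therefore
\begin{equation}\label{eq:cost}
\sum_t\ip{q_t,\beta_t}\le5\gamma M+\frac{K(1+\log n)}{4\eta}=O(\Lambda\sqrt{KM}).
\end{equation}

\paragraph{Mirror descent.}
Put $v_t=y_t+\beta_t$ and $a_{i,t}=\eta q_{i,t}v_{i,t}$. We have $\eta q_{i,t}|y_{i,t}|\le2\eta\le\frac1{16}$ and $0\le\eta q_{i,t}\beta_{i,t}\le\eta\gamma+\frac14\le\frac13$, so $|a_{i,t}|\le\frac12$. The function $\Phi$ is the Bregman divergence of the log-barrier. For every feasible $u$, the optimality of $q_{t+1}$ gives
\[
\eta\ip{u-q_t,v_t}\le\Phi(u,q_t)-\Phi(u,q_{t+1})+\big[\eta\ip{q_{t+1}-q_t,v_t}-\Phi(q_{t+1},q_t)\big].
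\]
Maximizing over each coordinate of $q_{t+1}$ separately bounds the bracket by $\sum_i(-a_{i,t}-\log(1-a_{i,t}))\le\sum_ia_{i,t}^2$. Moreover, $a_{i,t}^2\le2\eta^2q_{i,t}^2y_{i,t}^2+\eta q_{i,t}\beta_{i,t}$. We sum over $t$, using $\Phi(u,q_1)\le K\log n$, $\ip{q_t,y_t}=0$ and~\eqref{eq:bonus}:
\[
\sum_t\ip{u,\bar y_t}\le\sum_t\ip{u,v_t}
\le\frac{K\log n}\eta+2\eta\sum_t\sum_iq_{i,t}^2y_{i,t}^2+2\sum_t\ip{q_t,\beta_t}.
\]
By~\eqref{eq:var} and~\eqref{eq:cost}, the right side is $O(\Lambda\sqrt{KM})$. Let $u$ put mass $1-1/n$ on arm $i$ and spread the rest uniformly over all arms. Then the left side is at least $\sum_t\bar y_{i,t}-1$. Adding the second bound in~\eqref{eq:var} completes the proof.

\end{document}
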